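\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\YCal}{\mathcal{Y}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\prox}{\textnormal{prox}}
\newcommand{\grad}{\nabla}
\newcommand{\gradx}{\nabla_{\mathbf x}}
\newcommand{\grady}{\nabla_{\mathbf y}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\w}{{\mathbf w}}
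\newcommand{\g}{{\mathbf g}}
\newcommand{\h}{{\mathbf h}}
\newcommand{\p}{{\mathbf p}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\bd}{{\mathbf d}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}

\title{\bf A Short Analysis of Gradient Descent Ascent for \\ Nonconvex-Concave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Jin and Jordan proved that two-timescale gradient descent ascent (GDA) and its stochastic version efficiently find a stationary point of $\Phi(\cdot) = \max_{\y \in \YCal} f(\cdot, \y)$ when $f$ is smooth, nonconvex in $\x$, and concave or strongly concave in $\y$. Their proof, like its later refinements, shows that the ascent iterate keeps up with a moving maximizer. We give a shorter proof of all four of their complexity theorems which never estimates the motion of the maximizer. The squared distance to the ascent iterate is placed inside the maximum that defines $\Phi$, and a single one-step inequality shows that the resulting function, or its Moreau envelope, is a potential. In the concave setting the same proof permits a larger stepsize. This improves the deterministic and stochastic bounds from $O(\epsilon^{-6})$ and $O(\epsilon^{-8})$ to $O(\epsilon^{-4})$ and $O(\epsilon^{-6})$, for the same algorithm under the same assumptions.
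\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{prob:main}
\min_{\x \in \br^m} \max_{\y \in \YCal} \ f(\x, \y),
\end{equation}
in which $\YCal \subseteq \br^n$ is compact and convex, and the smooth function $f$ is concave in $\y$ but need not be convex in $\x$. The most direct method for~\eqref{prob:main} is \emph{gradient descent ascent} (GDA), which takes simultaneous gradient steps in the two variables with stepsizes $\eta_\x$ and $\eta_\y$. \citet{Lin-2020} showed that, when $\eta_\x \ll \eta_\y$, both GDA and stochastic GDA (SGDA) reach an $\epsilon$-stationary point of $\Phi(\cdot) = \max_{\y \in \YCal} f(\cdot, \y)$ after polynomially many gradient evaluations. Their main result consists of the four bounds in the first row of Table~\ref{tab:results}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{Gradient evaluations sufficient for two-timescale GDA and SGDA, in terms of the accuracy $\epsilon$ and the condition number $\kappa$. The last two rows come from the same proof.}\label{tab:results}
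\vspace{.5em}
\begin{tabular}{|c|c|c|c|c|} \hline
& \multicolumn{2}{c|}{Nonconvex-Strongly-Concave} & \multicolumn{2}{c|}{Nonconvex-Concave} \\ \cline{2-5}
& Deterministic & Stochastic & Deterministic & Stochastic \\ \hline\hline
\citet{Lin-2020, Lin-2025} & $O(\kappa^2\epsilon^{-2})$ & $O(\kappa^3\epsilon^{-4})$ & $O(\epsilon^{-6})$ & $O(\epsilon^{-8})$ \\ \hline\hline
\textbf{This paper}, their stepsizes & $O(\kappa^2\epsilon^{-2})$ & $O(\kappa^3\epsilon^{-4})$ & $O(\epsilon^{-6})$ & $O(\epsilon^{-8})$ \\ \hline
\textbf{This paper}, larger $\eta_\x$ & -- & -- & $O(\epsilon^{-4})$ & $O(\epsilon^{-6})$ \\ \hline
\end{tabular}
\end{table}

All proofs of these bounds that we know treat GDA as an inexact descent method for $\Phi$, and then show that $\y_t$ tracks a maximizer $\y^\star(\x_t)$ of $f(\x_t, \cdot)$. Most of the work goes into paying for the motion of this maximizer. Under strong concavity, one proves that $\y^\star(\cdot)$ is Lipschitz, deduces that $\Phi$ is smooth, and couples a descent inequality with a recursion for $\|\y_t - \y^\star(\x_t)\|^2$. Under concavity alone the maximizer can jump. One then cuts time into blocks, freezes a maximizer on each block, bounds the loss as it becomes outdated, and tunes the block length. This leads to the question: \textit{Can all four bounds be proved by one argument that does not follow the maximizer?}

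\paragraph{Our results:} We derive the four bounds from one elementary inequality, Lemma~\ref{Lemma:key}. In each of the two settings, a few more lines turn it into a one-step decrease of a potential, which is then summed. The proof needs no Lipschitz bound on $\y^\star(\cdot)$, no smoothness constant for $\Phi$, no tracking recursion and no blocks. The deterministic results are the case of zero variance. In the concave setting the proof also shows that a stepsize ratio $\eta_\x/\eta_\y$ of order $\epsilon^2$ is enough, whereas the block argument asks for $\epsilon^4$. This gives the last row of Table~\ref{tab:results}, which to our knowledge is new.

\paragraph{Main techniques:} The basic inequality for a projected ascent step holds for every comparison point $\bv \in \YCal$. Earlier proofs substitute a maximizer for $\bv$ at once, and must later change it. We keep $\bv$ free, add the effect of the descent step, and maximize over $\bv$ only at the end. Apart from a term that absorbs the noise, this amounts to replacing
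\begin{equation*}
\Phi(\x) + \tfrac{\lambda}{2}\|\y^\star(\x) - \y\|^2 \qquad \textnormal{by} \qquad \max_{\bv \in \YCal} \left\{f(\x, \bv) + \tfrac{\lambda}{2}\|\bv - \y\|^2\right\}.
\end{equation*}
An inequality that holds for every $\bv$ passes to the maximum no matter where the maximum is attained, so there is no motion to pay for.

\paragraph{Notation.} Norms are Euclidean and $\proj_\YCal$ is the projection onto $\YCal$. We write $\EE_t$ for expectation given the history up to $(\x_t, \y_t)$. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide absolute constants only. In a stepsize condition, a fraction with denominator zero is $+\infty$. Numbered statements of~\citet{Lin-2020} refer to the arXiv version.

\section{Related Work}
\paragraph{Convex-concave setting.} Keeping the comparison point free until the end is the usual way to bound a duality gap; see, e.g.,~\citet{Nedic-2009}. With stochastic gradients, the maximizing point depends on the noise. \citet{Nemirovski-2009} deal with this through an auxiliary sequence driven by the noise with its sign reversed, and our sequence $\w_t$ is a damped form of theirs. Comparing a noisy projected step with the noiseless one is also standard~\citep{Ghadimi-2016}. Recursions between functions of a comparison point, with weights $1-\theta$ and $\theta$, are familiar from the estimate sequences of~\citet{Nesterov-2004}.

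\paragraph{Nonconvex-concave setting.} The closest works are~\citet{Lin-2020} and its journal version~\citep{Lin-2025}, which simplifies the analysis and keeps the tracking strategy. \citet{Bot-2023} carry that strategy over to alternating proximal steps, and~\citet{Mahdavinia-2022} to optimistic and extragradient steps. For alternating GDA with unconstrained $\y$ and a Polyak-\L{}ojasiewicz condition,~\citet{Yang-2022} use a potential of the form $\Phi + c(\Phi - f)$, together with the smoothness of $\Phi$. Recent papers continue to quote the first row of Table~\ref{tab:results} for plain GDA in the concave setting~\citep{Li-2026, Zhang-2026}.

Faster rates are known for other algorithms. Examples are $\tilde{O}(\epsilon^{-3})$ with exact gradients~\citep{Thekumparampil-2019} and, up to logarithms, $O(\epsilon^{-6})$ with stochastic gradients~\citep{Rafique-2018, Zhang-2022}. Smoothed GDA~\citep{Zhang-2020} attains $O(\epsilon^{-4})$ in a single loop; see also~\citet{Li-2026}. It adds an averaged proximal center to the algorithm. A similar averaging step appears in Appendix~\ref{app:nc}, but only in the analysis.

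\paragraph{Envelopes as potentials.} The use of the Moreau envelope as a potential, bounded by expanding a square at a trial point, is due to~\citet{Davis-2019}. We apply it to a perturbation of $\Phi$. The result resembles the saddle envelope studied by~\citet{Grimmer-2023}, except that our quadratic term in the maximizing variable has the opposite sign.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\YCal$ is compact and convex with diameter $D$, and $\Phi$ is bounded below.
\begin{definition}
A function $F$ is $\ell$-smooth if $\grad F$ is $\ell$-Lipschitz. It is $\ell$-weakly convex if $F + (\ell/2)\|\cdot\|^2$ is convex.
\end{definition}
An $\ell$-smooth function is $\ell$-weakly convex and satisfies
\begin{equation}\label{eq:smooth}
|F(\z') - F(\z) - \langle \grad F(\z), \z' - \z\rangle| \leq \tfrac{\ell}{2}\|\z' - \z\|^2.
\end{equation}
As in~\citet{Lin-2020}, smoothness of $f$ is meant jointly in $(\x, \y)$. A maximum of $\ell$-weakly convex functions is $\ell$-weakly convex. Hence, if $f$ is $\ell$-smooth, the \emph{Moreau envelope}
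\begin{equation*}
\Phi_{1/2\ell}(\x) = \min_{\bu \in \br^m} \left\{\Phi(\bu) + \ell\|\bu - \x\|^2\right\}
\end{equation*}
is the minimum of an $\ell$-strongly convex function. We denote the minimizer by $\prox(\x)$. The functions $\Phi$ and $\Phi_{1/2\ell}$ have the same infimum, and we set
\begin{equation*}
\Delta_\Phi = \Phi(\x_0) - \inf \Phi, \qquad \widehat{\Delta}_\Phi = \Phi_{1/2\ell}(\x_0) - \inf \Phi.
\end{equation*}

\paragraph{Stationarity measures.} The next lemma is classical~\citep{Danskin-1966, Davis-2019} and serves only to identify the gradients being bounded. Appendix~\ref{app:lemmas} includes a proof.
\begin{lemma}\label{Lemma:gradients}
If $f$ is $\ell$-smooth, then $\grad\Phi_{1/2\ell}(\x) = 2\ell(\x - \prox(\x))$. If moreover $f(\x, \cdot)$ is strongly concave, with maximizer $\y^\star(\x)$ over $\YCal$, then $\grad\Phi(\x) = \gradx f(\x, \y^\star(\x))$.
\end{lemma}
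\begin{definition}
A possibly random point $\hat{\x}$ is $\epsilon$-stationary if $\EE\|\grad\Phi(\hat{\x})\|^2 \leq \epsilon^2$ in the strongly concave setting, and if $\EE\|\grad\Phi_{1/2\ell}(\hat{\x})\|^2 \leq \epsilon^2$ in the concave setting.
\end{definition}

\begin{algorithm}[t]
\caption{Two-Timescale SGDA (GDA when $\sigma = 0$ and $M = 1$)}\label{Algorithm:SGDA}
\begin{algorithmic}
\STATE \textbf{Input:} $(\x_0, \y_0) \in \br^m \times \YCal$, stepsizes $\eta_\x, \eta_\y > 0$, batch size $M$.
\FOR{$t = 0, 1, \ldots, T-1$}
\STATE Let $(\hat{\g}_t, \hat{\h}_t)$ be the mean of $M$ fresh independent samples of $G(\x_t, \y_t, \xi)$.
\STATE $\x_{t+1} \leftarrow \x_t - \eta_\x \hat{\g}_t$ \ and \ $\y_{t+1} \leftarrow \proj_\YCal(\y_t + \eta_\y \hat{\h}_t)$.
\ENDFOR
\STATE \textbf{Return:} $\hat{\x} = \x_\tau$, with $\tau$ independent and uniform on $\{0, \ldots, T\}$.
\end{algorithmic}
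\end{algorithm}

\section{Main Results}\label{sec:results}
Algorithm~\ref{Algorithm:SGDA} covers both GDA and SGDA. Its output may be $\x_0$, as in the proofs of~\citet{Lin-2020} and in~\citet{Lin-2025}. For $T \geq 1$, excluding $\x_0$ at most doubles the bounds~\eqref{eq:nsc-bound} and~\eqref{eq:nc-bound} below.
\begin{assumption}\label{Assumption:oracle}
At every $(\x, \y)$, the sample $G(\x, \y, \xi)$ has mean $\grad f(\x, \y)$, and $\EE\|G(\x, \y, \xi) - \grad f(\x, \y)\|^2 \leq \sigma^2$.
\end{assumption}

\subsection{Nonconvex-strongly-concave minimax problems}\label{sec:nsc}
\begin{assumption}\label{Assumption:nsc}
The function $f$ is $\ell$-smooth and $\mu$-strongly concave in $\y$, with $\kappa = \ell/\mu \geq 1$.
\end{assumption}
\begin{theorem}[GDA and SGDA]\label{Theorem:nsc}
Let Assumptions~\ref{Assumption:oracle} and~\ref{Assumption:nsc} hold. If $\eta_\y \leq 1/\ell$ and $\eta_\x \leq \eta_\y/(16\kappa^2)$, then
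\begin{equation}\label{eq:nsc-bound}
\EE\|\grad\Phi(\hat{\x})\|^2 \leq \frac{6(\Delta_\Phi + \mu D^2/4)}{\eta_\x(T+1)} + \left(6 + \frac{9\mu\eta_\y^2}{4\eta_\x}\right)\frac{\sigma^2}{M}.
\end{equation}
In particular, with $\eta_\x = \Theta(1/(\kappa^2\ell))$, $\eta_\y = \Theta(1/\ell)$ and $M = \Theta(\max\{1, \kappa\sigma^2\epsilon^{-2}\})$, an $\epsilon$-stationary point is returned after
\begin{equation*}
O\left(\frac{\kappa^2\ell\Delta_\Phi + \kappa\ell^2 D^2}{\epsilon^2}\right)
\end{equation*}
iterations, each of which uses $M$ gradient evaluations.
\end{theorem}
The cases $\sigma = 0$ and $\sigma > 0$ are Theorems~4.4 and~4.5 of~\citet{Lin-2020}.

\subsection{Nonconvex-concave minimax problems}\label{sec:nc}
\begin{assumption}\label{Assumption:nc}
The function $f$ is $\ell$-smooth and concave in $\y$, and $f(\cdot, \y)$ is $L$-Lipschitz for all $\y \in \YCal$.
\end{assumption}
Here we take $M = 1$ and write $K = \sqrt{L^2 + \sigma^2}$. The envelope $\Phi_{1/2\ell}(\x) = \min_\bd \{\Phi(\x + \bd) + \ell\|\bd\|^2\}$ is $L$-Lipschitz, so every point is $L$-stationary. We therefore assume $\epsilon \leq L$.
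\begin{theorem}[GDA and SGDA]\label{Theorem:nc}
Let Assumptions~\ref{Assumption:oracle} and~\ref{Assumption:nc} hold. If $\eta_\y \leq 1/\ell$ and $\eta_\x \leq 1/(2\ell)$, then, with $\delta = 2\ell D^2\eta_\x/\eta_\y$,
\begin{equation}\label{eq:nc-bound}
\EE\|\grad\Phi_{1/2\ell}(\hat{\x})\|^2 \leq \frac{16(\widehat{\Delta}_\Phi + \delta)}{\eta_\x(T+1)} + 32\ell\delta + 24\ell\eta_\y\sigma^2 + 16\ell\eta_\x K^2.
\end{equation}
In particular, at most $128\widehat{\Delta}_\Phi/(\eta_\x\epsilon^2)$ iterations are needed to return an $\epsilon$-stationary point whenever
\begin{equation}\label{eq:nc-steps}
\eta_\y \leq \min\left\{\frac{1}{\ell}, \ \frac{\epsilon^2}{96\ell\sigma^2}\right\}, \qquad \eta_\x \leq \min\left\{\frac{\epsilon^2}{64\ell K^2}, \ \frac{\eta_\y\epsilon^2}{256\ell^2 D^2}\right\}.
\end{equation}
\end{theorem}
\begin{corollary}\label{Corollary:nc}
Let Assumptions~\ref{Assumption:oracle} and~\ref{Assumption:nc} hold, and put $S = \max\{1, \sigma^2/\epsilon^2\}$ and $\eta_\y = \Theta(1/(\ell S))$. With small enough constants in the stepsizes, the gradient complexity of Algorithm~\ref{Algorithm:SGDA} is
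\begin{align*}
&\textnormal{(a)} \quad O\left(\frac{\ell^3 K^2 D^2\widehat{\Delta}_\Phi}{\epsilon^6}\right) && \textnormal{if } \eta_\x = \Theta\left(\frac{\epsilon^4}{\ell^3 K^2 D^2}\right) \textnormal{ and } \epsilon \leq \ell D; \\
&\textnormal{(b)} \quad O\left(\frac{\ell K^2\widehat{\Delta}_\Phi}{\epsilon^4} + \frac{\ell^3 LK D^2 S\widehat{\Delta}_\Phi}{\epsilon^6}\right) && \textnormal{if } \eta_\x = \Theta\left(\min\left\{\frac{\epsilon^2}{\ell K^2}, \frac{\epsilon^4}{\ell^3 LK D^2 S}\right\}\right); \\
&\textnormal{(c)} \quad O\left(\frac{\ell(K^2 + \ell^2 D^2 S)\widehat{\Delta}_\Phi}{\epsilon^4}\right) && \textnormal{if } \eta_\x = \Theta\left(\min\left\{\frac{\epsilon^2}{\ell K^2}, \frac{\epsilon^2}{\ell^3 D^2 S}\right\}\right).
\end{align*}
\end{corollary}
\begin{remark}
In this notation, Theorems~4.9 and~4.10 of~\citet{Lin-2020} assert the complexity
\begin{equation*}
O\left(\left(\frac{\ell^3 K^2 D^2\widehat{\Delta}_\Phi}{\epsilon^6} + \frac{\ell^3 D^2\widehat{\Delta}_0}{\epsilon^4}\right)S\right), \qquad \widehat{\Delta}_0 = \Phi(\x_0) - f(\x_0, \y_0).
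\end{equation*}
Their proofs show that this form presupposes $\epsilon = O(\ell D)$ and $\eta_\y = O(1/\ell)$. Part~(a) uses the stepsizes printed in those two theorems. Part~(b) uses the stepsizes of their detailed versions, Theorems~D.1 and~D.2, and places no restriction on $D$. With either choice we obtain the asserted bound, without the term in $\widehat{\Delta}_0$. Part~(c) is $O(\epsilon^{-4})$ for GDA and $O(\epsilon^{-6})$ for SGDA.
\end{remark}

\subsection{Discussions}
Part~(c) is consistent with the known lower bounds. The $\Omega(\epsilon^{-6})$ bound of~\citet{Mahdavinia-2022} for GDA shows tightness for the stepsizes of the earlier upper bounds, where $\eta_\x = O(\epsilon^4)$. Part~(c) takes $\eta_\x = \Theta(\epsilon^2)$ for GDA. For general zero-respecting algorithms,~\citet{Wu-2026} prove lower bounds of order $\epsilon^{-3}$ with exact gradients and $\epsilon^{-6}$ with stochastic gradients. The second exponent agrees with ours. Their problem class allows constraints on $\x$ and does not fix $L$, so we make no claim of optimality.

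We have not optimized the numerical constants, and they differ from those in the appendix of~\citet{Lin-2020}.

\section{Overview of Proofs}\label{sec:overview}
This section defines the potentials and states the inequality shared by both theorems. The appendices contain the complete proofs.

Write $(\g_t, \h_t) = \grad f(\x_t, \y_t)$, and denote the noise by $\ba_t = \hat{\g}_t - \g_t$ and $\bb_t = \hat{\h}_t - \h_t$. Under $\EE_t$, each noise vector has mean zero and second moment at most $\sigma^2/M$. Fix $\theta \in (0, 1)$ and put $\lambda = \theta/\eta_\y$. For the analysis only, define $\w_0 = \y_0$ and
\begin{equation*}
\w_{t+1} = \proj_\YCal\left((1-\theta)\w_t + \theta\y_t - \eta_\y\bb_t\right).
\end{equation*}
This sequence receives the noise of $\y_t$ with the opposite sign. Now let
\begin{equation*}
r_t(\bv) = \tfrac{\lambda}{2}\left(\|\bv - \y_t\|^2 + \|\bv - \w_t\|^2\right), \qquad \Psi_t(\x) = \max_{\bv \in \YCal} \left\{f(\x, \bv) + r_t(\bv)\right\}.
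\end{equation*}
The function $\Psi_t$ is $\ell$-weakly convex. Since $0 \leq r_t \leq \lambda D^2$ on $\YCal$,
\begin{equation}\label{eq:sandwich}
\Phi \leq \Psi_t \leq \Phi + \lambda D^2.
\end{equation}
\begin{lemma}\label{Lemma:key}
Let Assumption~\ref{Assumption:oracle} hold, let $f$ be $\ell$-smooth and $\mu$-strongly concave in $\y$ with $\mu \geq 0$, and let $\eta_\y \leq 1/\ell$. There is a random variable $e_t$ with $\EE_t[e_t] \leq 3\eta_\y\sigma^2/(2M)$ such that, simultaneously for all $\bu \in \br^m$ and $\bv \in \YCal$,
\begin{align*}
r_{t+1}(\bv) \leq (1-\theta)r_t(\bv) + \theta\Big[ & \Phi(\bu) - f(\x_t, \bv) - \langle \g_t, \bu - \x_t\rangle \\
& + \tfrac{\ell}{2}\|\bu - \x_t\|^2 + \left(\lambda - \tfrac{\mu}{2}\right)\|\bv - \y_t\|^2 + e_t\Big].
\end{align*}
\end{lemma}
Because $e_t$ does not depend on $\bv$, we may maximize over $\bv$ before taking expectations.

\subsection{Nonconvex-strongly-concave minimax problems}
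The potential is $V_t = \Psi_t(\x_t)$, with $\lambda = \mu/4$. Take $\bu = \x_t$ in Lemma~\ref{Lemma:key}. The descent step can raise $f(\cdot, \bv)$ by about $\eta_\x\ell^2\|\bv - \y_t\|^2$, since it uses the gradient at $\y_t$ and not at $\bv$. The lemma supplies the term $-\theta\lambda\|\bv - \y_t\|^2$, which cancels this increase when $\eta_\x \leq \eta_\y/(16\kappa^2)$. Maximizing over $\bv$ then compares $V_{t+1}$ with $V_t$.

\subsection{Nonconvex-concave minimax problems}
The potential is $V_t = \min_\bu \{\Psi_t(\bu) + \ell\|\bu - \x_t\|^2\}$, with $\theta \approx 2\ell\eta_\x$. Take for $\bu$ the minimizer, and bound $V_{t+1}$ at the trial point $(1-\theta)\bu + \theta\x_t$. Weak convexity of $f(\cdot, \bv)$ contributes $\theta f(\x_t, \bv)$, and expanding the square contributes $\theta\langle \g_t, \bu - \x_t\rangle$. Both cancel against the lemma. The lack of strong concavity costs only $\lambda\|\bv - \y_t\|^2 \leq \lambda D^2$. This error is linear in $\eta_\x/\eta_\y$, while the error of the block argument scales as $\sqrt{\eta_\x/\eta_\y}$, which explains the better rates.

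\section{Conclusion}
Moving the squared distance to the ascent iterate inside the maximum removes the tracking step from the analysis of two-timescale GDA. The four complexity theorems of~\citet{Lin-2020} then follow from one lemma and two telescoping sums, and both bounds for the concave setting improve by a factor of $\epsilon^{-2}$. We do not know whether some choice of stepsizes makes GDA faster than $O(\epsilon^{-4})$ in that setting.

\begin{thebibliography}{99}

\bibitem[Bo\c{t} and B\"ohm(2023)]{Bot-2023}
R.~I. Bo\c{t} and A.~B\"ohm.
Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems.
\emph{SIAM Journal on Optimization}, 33(3), 2023.

\bibitem[Danskin(1966)]{Danskin-1966}
J.~M. Danskin.
The theory of max-min, with applications.
\emph{SIAM Journal on Applied Mathematics}, 14(4), 1966.

\bibitem[Davis and Drusvyatskiy(2019)]{Davis-2019}
D.~Davis and D.~Drusvyatskiy.
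Stochastic model-based minimization of weakly convex functions.
\emph{SIAM Journal on Optimization}, 29(1), 2019.

\bibitem[Ghadimi et~al.(2016)]{Ghadimi-2016}
S.~Ghadimi, G.~Lan, and H.~Zhang.
Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization.
\emph{Mathematical Programming}, 155, 2016.

\bibitem[Grimmer et~al.(2023)]{Grimmer-2023}
B.~Grimmer, H.~Lu, P.~Worah, and V.~Mirrokni.
The landscape of the proximal point method for nonconvex-nonconcave minimax optimization.
\emph{Mathematical Programming}, 201, 2023.

\bibitem[Li et~al.(2026)]{Li-2026}
J.~Li, M.~Nagarajan, S.~Pan, and N.~Zhang.
Smoothing meets perturbation: Unified and tight analysis for nonconvex-concave minimax optimization.
arXiv:2602.14185, 2026.

\bibitem[Lin et~al.(2020)]{Lin-2020}
T.~Lin, C.~Jin, and M.~I. Jordan.
On gradient descent ascent for nonconvex-concave minimax problems.
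In \emph{ICML}, pages 6083--6093, 2020. arXiv:1906.00331.

\bibitem[Lin et~al.(2025)]{Lin-2025}
T.~Lin, C.~Jin, and M.~I. Jordan.
Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization.
\emph{Journal of Machine Learning Research}, 26(11):1--45, 2025.

\bibitem[Mahdavinia et~al.(2022)]{Mahdavinia-2022}
P.~Mahdavinia, Y.~Deng, H.~Li, and M.~Mahdavi.
Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems.
In \emph{NeurIPS}, 2022.

\bibitem[Nedi\'c and Ozdaglar(2009)]{Nedic-2009}
A.~Nedi\'c and A.~Ozdaglar.
Subgradient methods for saddle-point problems.
\emph{Journal of Optimization Theory and Applications}, 142(1), 2009.

\bibitem[Nemirovski et~al.(2009)]{Nemirovski-2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19(4), 2009.

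\bibitem[Nesterov(2004)]{Nesterov-2004}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem[Rafique et~al.(2018)]{Rafique-2018}
H.~Rafique, M.~Liu, Q.~Lin, and T.~Yang.
Non-convex min-max optimization: Provable algorithms and applications in machine learning.
arXiv:1810.02060, 2018.

\bibitem[Thekumparampil et~al.(2019)]{Thekumparampil-2019}
K.~K. Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh.
Efficient algorithms for smooth minimax optimization.
In \emph{NeurIPS}, 2019.

\bibitem[Wu et~al.(2026)]{Wu-2026}
Q.~Wu, Z.~Gu, and J.~Yang.
Lower bounds for nonconvex-concave minimax optimization.
arXiv:2609.14233, 2026.

\bibitem[Yang et~al.(2022)]{Yang-2022}
J.~Yang, A.~Orvieto, A.~Lucchi, and N.~He.
Faster single-loop algorithms for minimax optimization without strong concavity.
In \emph{AISTATS}, 2022.

\bibitem[Zhang et~al.(2020)]{Zhang-2020}
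J.~Zhang, P.~Xiao, R.~Sun, and Z.-Q. Luo.
A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems.
In \emph{NeurIPS}, 2020.

\bibitem[Zhang et~al.(2026)]{Zhang-2026}
M.~Zhang, J.~Wu, and S.~Zheng.
Component complexity of proximal descent-ascent for stochastic compositional minimax optimization.
arXiv:2612.50714, 2026.

\bibitem[Zhang et~al.(2022)]{Zhang-2022}
X.~Zhang, N.~S. Aybat, and M.~G\"urb\"uzbalaban.
SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems.
In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{Lemma:gradients}}
Both claims concern a function $H(\x) = \max_\z F(\x, \z)$, where $F(\x, \cdot)$ is continuous and strongly concave on a closed convex set and $\gradx F$ is Lipschitz. Indeed, take $F(\x, \z) = -\Phi(\z) - \ell\|\z - \x\|^2$ for the first and $F = f$ for the second. Fix $\x$ and let $\z^\star$ be the maximizer. There are $c, C > 0$ such that, for all $\z$ and $\bd$,
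\begin{gather*}
F(\x, \z) \leq H(\x) - c\|\z - \z^\star\|^2, \\
|F(\x + \bd, \z) - F(\x, \z) - \langle \gradx F(\x, \z^\star), \bd\rangle| \leq C\|\bd\|(\|\bd\| + \|\z - \z^\star\|).
\end{gather*}
Maximizing over $\z$ for an upper bound and taking $\z = \z^\star$ for a lower bound, we get $H(\x + \bd) = H(\x) + \langle \gradx F(\x, \z^\star), \bd\rangle + O(\|\bd\|^2)$. \qed

\subsection{Proof of Lemma~\ref{Lemma:key}}
We drop the index $t$, mark the index $t+1$ by a plus sign, and put $\bar{\w} = (1-\theta)\w + \theta\y$. The projection that defines $\y^+$ satisfies $\langle \y + \eta_\y(\h + \bb) - \y^+, \bv - \y^+\rangle \leq 0$, which is the first inequality below. The second follows from the nonexpansiveness of $\proj_\YCal$ and the convexity of $\|\cdot\|^2$:
\begin{align*}
\|\bv - \y^+\|^2 & \leq \|\bv - \y\|^2 - \|\y^+ - \y\|^2 + 2\eta_\y\langle \h + \bb, \y^+ - \bv\rangle, \\
\|\bv - \w^+\|^2 & \leq (1-\theta)\|\bv - \w\|^2 + \theta\|\bv - \y\|^2 + 2\eta_\y\langle \bb, \bv - \bar{\w}\rangle + \eta_\y^2\|\bb\|^2.
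\end{align*}
Add them, multiply by $\lambda/2 = \theta/(2\eta_\y)$, and use $1/\eta_\y \geq \ell$. The terms $\langle \bb, \bv\rangle$ cancel. With $e = \langle \bb, \y^+ - \bar{\w}\rangle + \frac{\eta_\y}{2}\|\bb\|^2$, the result is
\begin{equation}\label{eq:key-first}
r^+(\bv) \leq (1-\theta)r(\bv) + \theta\left[\langle \h, \y^+ - \bv\rangle - \tfrac{\ell}{2}\|\y^+ - \y\|^2 + \lambda\|\bv - \y\|^2 + e\right].
\end{equation}
Inequality~\eqref{eq:smooth} between $(\x, \y)$ and $(\bu, \y^+)$, and the $\mu$-strong concavity of $f(\x, \cdot)$, give
\begin{align*}
\langle \h, \y^+ - \y\rangle - \tfrac{\ell}{2}\|\y^+ - \y\|^2 & \leq f(\bu, \y^+) - f(\x, \y) - \langle \g, \bu - \x\rangle + \tfrac{\ell}{2}\|\bu - \x\|^2, \\
\langle \h, \y - \bv\rangle & \leq f(\x, \y) - f(\x, \bv) - \tfrac{\mu}{2}\|\bv - \y\|^2.
\end{align*}
Inserting their sum into~\eqref{eq:key-first} and using $f(\bu, \y^+) \leq \Phi(\bu)$ proves the inequality of the lemma.

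Finally, $\bar{\w}$ and $\bar{\y} = \proj_\YCal(\y + \eta_\y\h)$ are determined by the history, and $\|\y^+ - \bar{\y}\| \leq \eta_\y\|\bb\|$. Hence $\EE_t\langle \bb, \y^+ - \bar{\w}\rangle = \EE_t\langle \bb, \y^+ - \bar{\y}\rangle \leq \eta_\y\sigma^2/M$, and so $\EE_t[e] \leq 3\eta_\y\sigma^2/(2M)$. \qed

\section{Proof of the Results in Section~\ref{sec:nsc}}\label{app:nsc}

\subsection{Choice of Parameters}
Take $\theta = \mu\eta_\y/4$, so that $\lambda = \mu/4$, and let $V_t = \Psi_t(\x_t)$. The stepsize conditions give $\eta_\x\ell^2 \leq \theta\lambda$ and $\eta_\x\ell \leq 1/2$.

\subsection{Proof of Theorem~\ref{Theorem:nsc}}
Fix $\bv \in \YCal$ and let $\p = \gradx f(\x_t, \bv)$. Then
\begin{equation*}
\|\hat{\g}_t\|^2 - 2\langle \p, \hat{\g}_t\rangle \leq \|\p - \hat{\g}_t\|^2 \leq 2\ell^2\|\bv - \y_t\|^2 + 2\|\ba_t\|^2.
\end{equation*}
Together with~\eqref{eq:smooth}, this yields
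\begin{align*}
f(\x_{t+1}, \bv) & \leq f(\x_t, \bv) - \eta_\x\langle \p, \hat{\g}_t\rangle + \tfrac{\eta_\x}{4}\|\hat{\g}_t\|^2 \\
& \leq f(\x_t, \bv) - \tfrac{\eta_\x}{4}\|\hat{\g}_t\|^2 + \theta\lambda\|\bv - \y_t\|^2 + \eta_\x\|\ba_t\|^2.
\end{align*}
Add Lemma~\ref{Lemma:key} with $\bu = \x_t$. Since $\lambda - \mu/2 = -\lambda$, the multiples of $\|\bv - \y_t\|^2$ cancel, and $\bv$ appears on the right only through $(1-\theta)(f(\x_t, \bv) + r_t(\bv))$. Maximizing over $\bv$ gives
\begin{equation}\label{eq:nsc-step}
V_{t+1} \leq V_t - \theta(V_t - \Phi(\x_t)) - \tfrac{\eta_\x}{4}\|\hat{\g}_t\|^2 + \eta_\x\|\ba_t\|^2 + \theta e_t.
\end{equation}
Taking $\bv = \y^\star(\x_t)$ in the definition of $V_t$ and using Lemma~\ref{Lemma:gradients}, we have
\begin{equation*}
\theta(V_t - \Phi(\x_t)) \geq \tfrac{\theta\lambda}{2}\|\y^\star(\x_t) - \y_t\|^2 \geq \tfrac{\eta_\x}{2}\|\grad\Phi(\x_t) - \g_t\|^2.
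\end{equation*}
Also $\EE_t\|\hat{\g}_t\|^2 \geq \|\g_t\|^2$, and $\alpha^2/2 + \beta^2/4 \geq (\alpha + \beta)^2/6$ for real $\alpha, \beta$. Thus~\eqref{eq:nsc-step} implies
\begin{equation*}
\EE_t[V_{t+1}] \leq V_t - \tfrac{\eta_\x}{6}\|\grad\Phi(\x_t)\|^2 + \left(\eta_\x + \tfrac{3}{8}\mu\eta_\y^2\right)\tfrac{\sigma^2}{M}.
\end{equation*}
Take expectations and sum over $t = 0, \ldots, T$. By~\eqref{eq:sandwich}, $V_0 - V_{T+1} \leq \Delta_\Phi + \mu D^2/4$, which proves~\eqref{eq:nsc-bound}. For the stated stepsizes, the right side of~\eqref{eq:nsc-bound} is $O((\kappa^2\ell\Delta_\Phi + \kappa\ell^2 D^2)/(T+1) + \kappa\sigma^2/M)$, and the complexity bound follows. \qed

\section{Proof of the Results in Section~\ref{sec:nc}}\label{app:nc}

\subsection{Choice of Parameters}
Take $\theta = 2\ell\eta_\x/(1 + 2\ell\eta_\x)$ and let $V_t = \min_\bu \{\Psi_t(\bu) + \ell\|\bu - \x_t\|^2\}$. Then $2\ell\eta_\x(1-\theta) = \theta$. Since $\eta_\x \leq 1/(2\ell)$, we have $\ell\eta_\x \leq \theta \leq 2\ell\eta_\x$. In particular $\lambda D^2 \leq \delta$, and~\eqref{eq:sandwich} gives
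\begin{equation}\label{eq:nc-sandwich}
\Phi_{1/2\ell}(\x_t) \leq V_t \leq \Phi_{1/2\ell}(\x_t) + \delta.
\end{equation}

\subsection{Proof of Theorem~\ref{Theorem:nc}}
Let $\bu$ be the unique minimizer in $V_t$, which is determined by the history up to time $t$. Put $\bd = \bu - \x_t$ and $\bu' = (1-\theta)\bu + \theta\x_t$. For every $\bv \in \YCal$, weak convexity gives
\begin{equation*}
f(\bu', \bv) \leq (1-\theta)f(\bu, \bv) + \theta f(\x_t, \bv) + \tfrac{\ell}{2}\theta(1-\theta)\|\bd\|^2.
\end{equation*}
Add Lemma~\ref{Lemma:key} with $\mu = 0$, so that $\theta f(\x_t, \bv)$ cancels. Using $\lambda\|\bv - \y_t\|^2 \leq \delta$ and $\Phi(\bu) \leq \Psi_t(\bu)$, and maximizing over $\bv$, we obtain
\begin{equation}\label{eq:nc-first}
\Psi_{t+1}(\bu') \leq \Psi_t(\bu) - \theta\langle \g_t, \bd\rangle + \ell\left(\theta - \tfrac{\theta^2}{2}\right)\|\bd\|^2 + \theta(\delta + e_t).
\end{equation}
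Next, $\bu' - \x_{t+1} = (1-\theta)\bd + \eta_\x\hat{\g}_t$ and $\EE_t\|\hat{\g}_t\|^2 \leq K^2$. By the choice of $\theta$,
\begin{equation}\label{eq:nc-second}
\ell\,\EE_t\|\bu' - \x_{t+1}\|^2 \leq \ell(1-\theta)^2\|\bd\|^2 + \theta\langle \g_t, \bd\rangle + \theta\eta_\x K^2.
\end{equation}
We have $V_{t+1} \leq \Psi_{t+1}(\bu') + \ell\|\bu' - \x_{t+1}\|^2$ and $(\theta - \theta^2/2) + (1-\theta)^2 \leq 1 - \theta/2$. Adding~\eqref{eq:nc-first} and~\eqref{eq:nc-second} therefore gives
\begin{equation}\label{eq:nc-step}
\EE_t[V_{t+1}] \leq V_t - \tfrac{\theta\ell}{2}\|\bd\|^2 + \theta\left(\delta + \tfrac{3}{2}\eta_\y\sigma^2 + \eta_\x K^2\right).
\end{equation}
It remains to compare $\bd$ with the stationarity measure. By the strong convexity of $\Phi + \ell\|\cdot - \x_t\|^2$ and~\eqref{eq:nc-sandwich},
\begin{equation*}
\tfrac{\ell}{2}\|\bu - \prox(\x_t)\|^2 \leq \Phi(\bu) + \ell\|\bd\|^2 - \Phi_{1/2\ell}(\x_t) \leq V_t - \Phi_{1/2\ell}(\x_t) \leq \delta.
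\end{equation*}
Lemma~\ref{Lemma:gradients} then yields $\|\grad\Phi_{1/2\ell}(\x_t)\|^2 = 4\ell^2\|\x_t - \prox(\x_t)\|^2 \leq 8\ell^2\|\bd\|^2 + 16\ell\delta$, and~\eqref{eq:nc-step} implies
\begin{equation*}
\EE_t[V_{t+1}] \leq V_t - \tfrac{\theta}{16\ell}\|\grad\Phi_{1/2\ell}(\x_t)\|^2 + \theta\left(2\delta + \tfrac{3}{2}\eta_\y\sigma^2 + \eta_\x K^2\right).
\end{equation*}
Take expectations and sum over $t = 0, \ldots, T$. Since $V_0 - V_{T+1} \leq \widehat{\Delta}_\Phi + \delta$ and $\theta \geq \ell\eta_\x$, this proves~\eqref{eq:nc-bound}.

Now assume~\eqref{eq:nc-steps}. Then $\eta_\x \leq 1/(2\ell)$ because $\epsilon \leq L$, and each of the last three terms of~\eqref{eq:nc-bound} is at most $\epsilon^2/4$. If $\x_0$ is $\epsilon$-stationary, take $T = 0$. Otherwise
\begin{equation*}
\widehat{\Delta}_\Phi \geq \Phi_{1/2\ell}(\x_0) - \Phi(\prox(\x_0)) = \ell\|\x_0 - \prox(\x_0)\|^2 > \tfrac{\epsilon^2}{4\ell} \geq \delta,
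\end{equation*}
so the first term is at most $\epsilon^2/4$ for $T = \lfloor 128\widehat{\Delta}_\Phi/(\eta_\x\epsilon^2)\rfloor$. \qed

\subsection{Proof of Corollary~\ref{Corollary:nc}}
Up to constants, the stepsizes in~(c) are the largest that~\eqref{eq:nc-steps} allows. The order of $\eta_\x$ is no larger in~(a), because $\epsilon \leq \ell D$ and $\epsilon^2 S \leq K^2$. It is no larger in~(b), because $\epsilon^2 \leq LK$. In each case, substituting $\eta_\x$ into $128\widehat{\Delta}_\Phi/(\eta_\x\epsilon^2)$ gives the stated bound. \qed

\end{document}
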